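# A short proof of strong polynomiality for the primal monotonic build-up simplex algorithm on maximum flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Illés and Molnár-Szipai showed that a labelling variant of the primal monotonic build-up simplex algorithm (MBU SA), started from a primal feasible basis, solves a maximum flow problem with $n$ nodes and $m$ arcs in at most $2nm^2$ pivots. Their proof follows each arc from one entry into the basis to the next.

We give a shorter proof for the same algorithm under the same assumption. Nonbasic arcs are weighted by the label of one of their ends, and the total weight increases in every pivot that does not finish the work on the current driving variable. The resulting bound is $nm^2/2$ pivots.

**Keywords:** maximum flow problem; pivot algorithm; MBU algorithm; potential function

## 1. Introduction

Distances in a residual graph are a standard measure of progress for maximum flow algorithms. Dinic [3] and Edmonds and Karp [4] used them to bound the number of shortest path augmentations. Sums of distance labels serve as potential functions in the preflow method of Goldberg and Tarjan [6].

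Goldfarb and Hao [7, 8] brought distance labels to the primal network simplex algorithm by allowing paths to use basic arcs in both directions. They obtained a bound of $nm$ pivots for a network with $n$ nodes and $m$ arcs. Goldberg, Grigoriadis and Tarjan [5] gave a fast implementation of this rule. Armstrong, Chen, Goldfarb and Jin [2] found dual simplex variants with a bound of $2nm$ pivots.

The monotonic build-up simplex algorithm (MBU SA) of Anstreicher and Terlaky [1] may visit bases that are neither primal nor dual feasible. Illés and Molnár-Szipai [9] equipped it with a labelling rule and proved that, from a primal feasible basis, it finds a maximum flow in at most $2nm^2$ pivots. We reprove their theorem, with $nm^2/2$ in place of $2nm^2$. The algorithm is unchanged, and all choices that it leaves open remain arbitrary. The simplification comes from comparing the entering and the leaving arc of a single pivot, so that the history of an arc is never needed.

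Section 2 describes the algorithm and verifies its feasibility properties. Section 3 relates our argument to the earlier ones. The pivot bound is proved in Section 4, and Section 5 contains closing remarks. None of the cited results is used in the proofs.

## 2. Preliminaries

Let $G=(V,E)$ be a connected directed graph with $n$ nodes, $m$ arcs, a source $s$, a sink $t\ne s$, and real bounds $l_e\le u_e$ on the arcs. Add a return arc $r=(t,s)$, which has no bounds and is not counted in $E$. A circulation $\mathbf x$ is *feasible* if $l_e\le x_e\le u_e$ for all $e\in E$. The maximum flow problem asks for a feasible circulation maximizing $x_r$.

A *basis* consists of a spanning tree $T$ containing $r$, together with a choice of the lower or the upper bound for each of the

$$\mu=m-n+2$$

nonbasic arcs. A circulation is determined by its values outside a spanning tree, so these bounds determine a unique circulation $\mathbf x$, the *basic solution*.

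The *free direction* of a nonbasic arc is its own direction if it is at its lower bound, and the opposite direction if it is at its upper bound. The two components of $T-r$ have node sets $S\ni s$ and $Z\ni t$. A nonbasic arc is *dual infeasible* if its free direction leads from $S$ to $Z$. If $\mathbf x$ is feasible and there is no such arc, then $\mathbf x$ saturates the cut $(S,Z)$ and is therefore optimal.

On this problem the MBU SA takes the following steps.

**Step 1: The initial basis.** A basis with a feasible basic solution is assumed to be given, as in [9]. If all lower bounds are zero, any spanning tree containing $r$ will do, with $\mathbf x=\mathbf 0$.

**Step 2: The driving arc.** Choose a dual infeasible arc $p^*$, with free direction $g\to h$, where $g\in S$ and $h\in Z$. The cycle $C$ of $T+p^*$ is oriented in this direction: it runs from $s$ to $g$, along $p^*$, from $h$ to $t$, and back along $r$. Its signed incidence vector is denoted by $\chi$.

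**Step 3: The leaving arc.** For $e\in C-r$, put $\rho_e=u_e-x_e$ if $e$ is a forward arc of $C$, and $\rho_e=x_e-l_e$ if it is a backward arc. Choose an arc $q$ attaining

$$\delta=\min\{\rho_e:\ e\in C-r,\ \rho_e\ge 0\}.$$

The set is nonempty because $\rho_{p^*}\ge0$. The pivot will put $q$ at the bound occurring in $\rho_q$, so its free direction will be opposite to $C$.

**Step 4: The entering arc.** If $q\ne p^*$, let $X$ be the node set of the component of $T-r-q$ containing neither $g$ nor $h$. The *candidates* are the nonbasic arcs whose free direction leads

- from $X$ to $S\setminus X$, if $q$ lies in $S$;
- from $Z\setminus X$ to $X$, if $q$ lies in $Z$.

If there is a candidate, one of them replaces $q$ in the tree, and we return to Step 3 with the same driving arc. We call this an *inner pivot*. Otherwise $p^*$ replaces $q$, and we return to Step 2. We call this a *closing pivot*. If $q=p^*$, the driving arc just moves to its other bound, and we count this as a closing pivot too. The pivots made for one choice of $p^*$ form a *phase*.

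The choice among the candidates is made by labels. Let $D$ be the directed graph in which every arc of $T-r$ is present in both directions, and every nonbasic arc in its free direction. Its paths are the pseudo-augmenting paths of Goldfarb and Hao [8]. The *label* $d(z)$ is the distance from $z$ to $g$ in the induced subgraph $D[S]$ if $z\in S$, and the distance from $h$ to $z$ in $D[Z]$ if $z\in Z$. Both subgraphs are strongly connected and have at most $n-1$ nodes, so

$$0\le d(z)\le n-2. \tag{1}$$

This gives the algorithm of [9].

> **Algorithm 1** Primal MBU SA with labelling
>
> Take a basis with a feasible basic solution.
> **while** a dual infeasible arc exists **do**
> &emsp;Choose any such arc as $p^*$.
> &emsp;**repeat**
> &emsp;&emsp;Choose $q$ as in Step 3.
> &emsp;&emsp;**if** $q\neq p^*$ and there is a candidate **then**
> &emsp;&emsp;&emsp;Exchange $q$ for a candidate $p$ whose end outside $X$ has the smallest label.
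> &emsp;&emsp;**else** make the closing pivot.
> &emsp;**until** the closing pivot has been made
> **end while**

Reversing all arcs of the network exchanges the roles of $s$ and $t$, of $S$ and $Z$, and of $g$ and $h$. It preserves the labels and the choices of the algorithm. When examining a pivot with $q\ne p^*$, we may therefore assume that $q$ lies in $S$. Then $s\in X$ and $g\notin X$, so $C$ traverses $q$ out of $X$. Consequently,

$$\text{after the pivot, the free direction of } q \text{ leads into } X. \tag{2}$$

Throughout, a prime on $T$, $\mathbf x$, $\chi$, $D$ or $d$ refers to the situation after the pivot under consideration. The first lemma collects the usual properties of the MBU SA [1, 9].

**Lemma 1** (Phase lemma). *In a phase that starts with a feasible basic solution:*

*a) an inner pivot changes neither $S$, nor $Z$, nor the set of dual infeasible arcs;*

*b) the closing pivot replaces the set of dual infeasible arcs by a proper subset;*

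*c) the basic solution after the closing pivot is feasible.*

**Proof:** a) An inner pivot exchanges two arcs within $S$ or two arcs within $Z$.

b) This is clear if $q=p^*$. Otherwise assume that $q$ lies in $S$. The new source side is $X$, so an arc that is dual infeasible after the pivot has a free direction leaving $X$. It is not $p^*$, which is now basic, and by (2) it is not $q$. It does not end in $S\setminus X$, since there was no candidate. Hence it ends in $Z$ and was dual infeasible already.

c) We show that before each pivot of the phase, $\mathbf x+\lambda\chi$ is feasible for some $\lambda\ge0$. Initially $\lambda=0$ works. Given such a $\lambda$, we have $\rho_e\ge\lambda$ for every $e\in C-r$. Thus Step 3 ignores no arc, $\delta\ge\lambda$, and

$$\mathbf y=\mathbf x+\delta\chi$$

is feasible. Moreover, $y_q$ is the bound at which the pivot puts $q$. After an inner pivot, the circulations $\mathbf y$ and $\mathbf x'+\delta\chi'$ agree outside $T'$. They are therefore equal, and the claim persists with $\lambda=\delta$. After the closing pivot, $\mathbf y$ and $\mathbf x'$ agree outside $T'$, so $\mathbf x'=\mathbf y$ is feasible. ■

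## 3. Comparison with the earlier label arguments

The analysis in [9], which is modelled on that of [2], first shows that labels do not decrease during a phase. It then proves that the labels at the ends of an arc grow between two consecutive entries of that arc into the basis. Many pivots may separate these entries, and in the meantime the arc may acquire new descendants in the rooted tree or be turned upside down. These possibilities are handled by an inductive subtree lemma, a reversal lemma, and a main lemma with two cases. To our knowledge, the analyses of the primal rule in [5, 7, 8] also count pivots arc by arc.

We keep two facts about a single pivot, both stated in Lemma 2 below. Part a) is the base case of the subtree lemma of [9]. Part b) is the monotonicity lemma of [9], versions of which appear in [2, 8]. We prove the former first and obtain the latter from it.

The induction, the reversal lemma and the main lemma are all replaced by Lemma 3. Summing labels to form a potential is a familiar device [6]. The step that we have not found in the literature is to sum over the *nonbasic arcs*, so that each pivot replaces one term by a larger one.

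## 4. Proving the pivot bound

**Lemma 2** (Label lemma). *Consider an inner pivot of Algorithm 1, and let $w$ be the end of the entering arc outside $X$. Then*

*a) $d'(z)\ge d(w)+1$ for every $z\in X$;*

*b) $d'(z)\ge d(z)$ for every $z\in V$.*

**Proof:** Assume that $q$ lies in $S$. The labels in $Z$ do not change, and all paths below are taken within $S$. Let $v\to w$ be the free direction of the entering arc, so that $v\in X$. By (2), $D'$ arises from $D$ by deleting the copy of $q$ that leaves $X$ and adding the arc $w\to v$, which enters $X$. In particular, every arc of $D'$ from $X$ to $S\setminus X$ is a candidate.

a) A shortest path from $z\in X$ to $g$ in $D'$ leaves $X$ for the last time along a candidate, arriving at some node $w_1$. The rest of the path avoids $X$, so it lies in $D$. By the choice of the entering arc,

$$d'(z)\ge 1+d(w_1)\ge 1+d(w).$$

b) Take a shortest path from $z\in S$ to $g$ in $D'$. If it avoids the new arc $w\to v$, it lies in $D$ and we are done. Otherwise its part before $w$ lies in $D$, and its part after $w$ is longer than $d(w)$, by a) applied to $v$. Replacing the second part by a shortest path from $w$ to $g$ in $D$ gives a shorter walk from $z$ to $g$ in $D$. ■

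Give a *weight* to each nonbasic arc that has both ends in $S$ or both ends in $Z$. If its free direction is $v\to w$, the weight is $d(w)$ for an arc within $S$, and $d(v)$ for an arc within $Z$. This definition is also preserved by reversing the network. Let $\Phi$ be the sum of the weights.

**Lemma 3** (Potential lemma). *Every inner pivot of Algorithm 1 increases $\Phi$ by at least $1$.*

**Proof:** Assume that $q$ lies in $S$, and let $v\to w$ be the free direction of the entering arc. The sum loses the weight $d(w)$ of this arc and gains the weight of $q$. By (2), the latter is the new label of a node of $X$, which is at least $d(w)+1$ by Lemma 2a). The other terms do not decrease, by Lemma 2b). ■

**Theorem 1.** *Started from any basis with a feasible basic solution, and with its remaining choices made arbitrarily, Algorithm 1 finds a maximum flow in at most*

$$\mu+(n-2)\binom{\mu}{2}\ \le\ \frac{nm^2}{2}$$

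*pivots, where $\mu=m-n+2$. In particular, it makes at most $2nm^2$ pivots.*

**Proof:** Consider a phase that starts with a feasible basic solution and $k\ge1$ dual infeasible arcs. By Lemma 1a), until the closing pivot $\Phi$ has at most $\mu-k$ terms, and so (1) gives

$$0\le\Phi\le(n-2)(\mu-k).$$

By Lemma 3, the phase consists of at most $(n-2)(\mu-k)$ inner pivots and one closing pivot.

By Lemma 1b) and c), the phase ends with a feasible basic solution and a smaller value of $k$. The algorithm therefore reaches a feasible basic solution with no dual infeasible arc, which is optimal. Each value $k\in\{1,\dots,\mu\}$ belongs to at most one phase, so the number of pivots is at most

$$\sum_{k=1}^{\mu}\bigl(1+(n-2)(\mu-k)\bigr)=\mu+(n-2)\binom{\mu}{2}\le\frac{n\mu^2}{2}\le\frac{nm^2}{2}. \qquad ■$$

The theorem extends to infinite upper bounds, provided that no nonbasic arc is placed at an infinite bound. The only new event is $\delta=\infty$ in Step 3. The proof of Lemma 1c) then shows that $\mathbf x+\lambda\chi$ is feasible for all large $\lambda$, so the problem is unbounded and the algorithm stops. The count of pivots is unaffected.

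## 5. Conclusions and further directions

The pivot bound for the labelled primal MBU SA rests on one observation: in an inner pivot, the arc that becomes nonbasic receives a larger weight than the entering arc had. Together with the monotonicity of the labels, this bounds the length of a phase and gives the theorem of [9] with a constant four times smaller.

We do not know whether the order $nm^2$ can be attained. The labels depend on the driving arc, so our potential is restarted in every phase. A rule for choosing driving arcs that allows part of it to be carried over might give a better bound. It would also be interesting to find a similar potential for the dual MBU SA, whose strong polynomiality was raised as a question in [9].
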